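\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\cY}{\overline{\mathcal{Y}}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\res}{\operatorname{res}}

\title[Sharp Rates for Kernel Equation Learning]{Sharp Worst-Case Rates for
Kernel Equation Learning: Aliasing, Reynolds Stresses, and Ellipticity}
\author{Claude}
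\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how accurately a nonlinear PDE $P(y,u,\dots,\nabla^ku)=f$ in $d\ge2$
variables can be learned from known sources and exact point values of its
solutions. The solutions are bounded in $H^\gamma$ and observed with fill
distance $\rho$, their jets have fill distance $\varrho$ in a region of $\R^D$,
and $P$ is bounded in $H^\eta(\R^D)$. We assume that $\sigma=\gamma-k-d/2$ and
$s=\eta-D/2$ exceed one. The known bound on the uniform error of kernel equation
learning is $\varrho^s+\rho^{\sigma'}$ for any $\sigma'<\sigma$. We improve it
to $\varrho^s+\rho^\kappa$, where $\kappa=\sigma$ if $s\le\sigma$, and otherwise
\[
\kappa=\min\Big\{\frac{\gamma s}{s+k+d/2},\ \frac{2(\gamma-k)s}{s+d}\Big\}>\sigma .
\]
The 1-step kernel method attains this rate if it penalizes the largest solution
norm and uses a fine collocation set. No estimator does better in the worst case
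over observation sets, on a cube without prescribed boundary conditions and with
the error measured up to the boundary. For elliptic equations the sharp interior
rate is $\varrho^s+\rho^{\max\{s,\sigma\}}$, and the same method attains it.
\end{abstract}

\maketitle

\section{Introduction}

Equation learning asks for the differential equation behind a collection of
observed fields. The equation involves derivatives that are not measured, so
every method pays for the gaps between observation points. Hosseini, Hsu,
Jalalian, Osorio Ramirez and Owhadi \cite{keql} bounded this cost for general
nonlinear partial differential equations (PDEs). Their method, kernel equation
learning (KEqL), has a 2-step form that interpolates the fields before fitting
the equation, and a 1-step form that fits both together. Their experiments
strongly favor the 1-step form, but their bounds charge both forms the error of
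numerical differentiation. In this article we determine how much of that charge
can be avoided.

\subsection{Problem context and statement}\label{sec:problem}
For a function $u$ on a domain $\mY\subset\R^d$, let
$Ju=(\partial^\beta u)_{|\beta|\le k}\in\R^Q$. We call
$\Phi(u,y)=(y,Ju(y))\in\R^D$, where $D=d+Q$, the \emph{jet} of $u$ at $y$.
An \emph{instance} consists of an equation $P:\R^D\to\R$, any finite number of
states $u^1,\dots,u^M$, and finite observation sets $Y^m\subset\cY$. Its
\emph{data} are
\[
Y^m,\qquad u^m|_{Y^m},\qquad f^m:=P\circ\Phi(u^m,\cdot)\ \text{ on all of }\cY,
\qquad m=1,\dots,M .
\]
The task is to recover $P$ on a set $B$ from the data. The following assumption
is in force throughout.

\begin{assumption}\label{ass}
We have $d\ge2$ and $k\ge1$. The sets $\mY$ and $B\subset\mY\times\R^Q$ are
bounded Lipschitz domains. The real numbers $\gamma,\eta$ satisfy
\[
\sigma:=\gamma-k-d/2>1,\qquad s:=\eta-D/2>1 .
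\]
\end{assumption}

Fix $R>0$. For $\rho,\varrho\in(0,1]$, an instance is
\emph{$(\rho,\varrho)$-admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item $\|P\|_{H^\eta(\R^D)}\le R$ and $\|u^m\|_{H^\gamma(\mY)}\le R$ for all $m$;
\item every $Y^m$ has fill distance at most $\rho$, that is, it comes within
$\rho$ of every point of $\cY$;
\item the set $\bigcup_m\Phi(u^m,\cY)$ comes within $\varrho$ of every point of $B$.
\end{enumerate}
The optimal worst-case error is
\[
\EE(\rho,\varrho):=\inf_{\hP}\ \sup\ \|\hP-P\|_{L^\infty(B)},
\]
where the infimum is over all functions of the data and the supremum is over
admissible instances. The error bound for KEqL in
\cite[Theorems 5.3(b) and D.4]{keql} has the form\footnote{There, $\varrho$ is
measured at the collocation points, which changes it by at most a constant factor
when these are fine enough. The 1-step statement also places the states in a
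smoother subspace, and uses this only to bound the norm of $\hP$. We make no such
assumption. Our condition $\sigma>1$ asks for one derivative more than the
condition $\sigma>0$ of \cite{keql}.}
\begin{equation}\label{eq:old}
\|\hP-P\|_{L^\infty(B)}\le C\big(\varrho^s+\rho^{\sigma'}\big),
\qquad \sigma'<\sigma .
\end{equation}
Here $\rho^\sigma$ is the accuracy with which $k$ derivatives of a state can be
recovered from its samples.

\subsection{Summary of contributions}
Define
\begin{equation}\label{eq:kappa}
\kappa_1:=\frac{\gamma s}{s+k+d/2},\qquad
\kappa_2:=\frac{2(\gamma-k)s}{s+d},\qquad
\kappa:=\begin{cases}\sigma,& s\le\sigma,\\
\min\{\kappa_1,\kappa_2\},& s>\sigma.\end{cases}
\end{equation}
If $s>\sigma$ then $\sigma<\kappa<s$. Our results are as follows.
\begin{enumerate}
\item \emph{The sharp rate.} For $\mY=(0,1)^d$, $B=\mY\times(-1,1)^Q$ and
$R$ large enough,
\[
\EE(\rho,\varrho)\asymp\varrho^s+\rho^\kappa .
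\]
The upper bound holds for all $\mY$ and $B$. It is attained by 1-step KEqL with a
fine collocation set and a penalty on the largest state norm
(Theorems \ref{thm:upper} and \ref{thm:lower}).

\item \emph{Two obstructions.} The exponent $\kappa_1$ comes from aliasing: a
fast wave is indistinguishable from a slow one at the observation points. The
exponent $\kappa_2$ comes from a nonlinear effect. An unobserved wave has a
nonzero mean square, which acts like an additional term in the equation, as the
Reynolds stress does in fluid mechanics.

\item \emph{Elliptic equations.} Both obstructions need real characteristics.
For elliptic $P$ the same estimator has interior error
$O(\varrho^s+\rho^{\max\{s,\sigma\}})$, and this is optimal
(Theorems \ref{thm:elliptic} and \ref{thm:lower}). For $s\ge\sigma$ the smoothness
of the states drops out of the rate.
\end{enumerate}
In contrast, the interpolating 2-step method has worst-case error at least of
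order $\rho^\sigma$ for every $\eta$ (Proposition \ref{prop:original}). The two
forms of KEqL are therefore separated by a power of $\rho$ whenever $s>\sigma$.

As in the KEqL optimization problem, boundary values enter our data only through
the sets $Y^m$. The examples for (1) use this, since they concentrate at a corner
of the cube. For compactly supported states and an interior box $B$, we show that
the best exponent of $\rho$ lies between $\kappa$ and
$\min\{\gamma,2(\gamma-k)\}$ (Proposition \ref{prop:boundary}). The latter number
is the limit of $\kappa$ as $\eta\to\infty$.

\begin{example*}
Take $d=k=2$, $\gamma=5$ and $s=12$. The exponent of $\rho$ in \eqref{eq:old} is
below $2$. The optimal exponent is $4$ for general equations, and $12$ in the
interior for elliptic ones. For $d=2$, $k=4$ and $\gamma=7$, the optimal exponent
is $2$ for $s\le2$, then $7s/(s+5)$ for $2\le s\le16$, and $6s/(s+2)$ for $s\ge16$.
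\end{example*}

\subsection{Review of the relevant literature}

\subsubsection{Theory of equation learning}
The 2-step kernel method was introduced in \cite{long}, and a 1-step method for
sparse ODE models appears in \cite{hsu}. Identifiability and convergence for PDEs
are studied in \cite{he,morina,boulle}, and stability and sample complexity for
ODEs in \cite{pan}. Minimax rates for estimating a state under a given
differential constraint are obtained in \cite{doumeche}. To our knowledge
\eqref{eq:old} was the best bound for the problem of Section \ref{sec:problem}.

The closest lower bounds are those of Sch\"otz and Siebel \cite{schotz} for
$\dot u=F(u)$ with $F$ of H\"older smoothness $s$. They construct two vector
fields, differing by order $(\Delta t)^s$, whose trajectories agree at all
multiples of $\Delta t$. They also exploit holes in the region that the
trajectories cover. Our terms $\rho^s$ and $\varrho^s$ are the analogues of
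these. The exponents $\kappa_1$ and $\kappa_2$ have no counterpart there.

\subsubsection{Weak forms and plug-in estimates}
Integrating a residual against a test function is the basis of weak-form equation
learning. Messenger and Bortz \cite{mb} analyze its consistency, and show that
random noise passing through a nonlinearity can create spurious terms. In our
second obstruction the state itself plays the role of that noise. In statistics
it is well known that averaging can reduce a plug-in error to a smaller linear
term and a quadratic remainder \cite{bickel,gk}. Lemma \ref{lem:average} is a
local, deterministic version of this principle.

\subsubsection{Analytical tools}
We use sampling inequalities \cite{alt,wr}, as does \cite{keql}. The iteration in
the elliptic case follows the pattern of interior finite element estimates
\cite{ns}. Our nonlinear waves are expansions from weakly nonlinear geometric
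optics \cite{cb,hk}. Producing a prescribed mean stress with fast oscillations is
a central idea of convex integration \cite{ds}. What is particular to our problem
is that one smooth change of equation has to account for the stresses of a whole
family of states whose jets fill $B$.

\subsection{Outline of the article}
Section \ref{sec:keql} specifies the estimator. Section \ref{sec:upper} proves the
upper bounds and Section \ref{sec:lower} the lower bounds. Section
\ref{sec:discussion} lists open questions. The appendices treat boundary
conditions and the two original forms of KEqL.

\section{Kernel equation learning}\label{sec:keql}

The spaces $H^\gamma(\mY)$ and $H^\eta(\R^D)$ are, up to equivalent norms, the
reproducing kernel Hilbert spaces of Mat\'ern kernels. Fix a finite set
$Y_0\subset\cY$ with fill distance at most $\delta$, and use
$Y=Y_0\cup\bigcup_mY^m$ as the collocation set. We study the 1-step problem
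\begin{equation}\label{eq:keql}
\begin{aligned}
&\underset{G,\,v^1,\dots,v^M}{\text{minimize}}&&
\|G\|_{H^\eta}^2+\max_m\|v^m\|_{H^\gamma}^2\\
&\text{subject to}&& v^m=u^m\text{ on }Y^m,\qquad
G\circ\Phi(v^m,\cdot)=f^m\text{ on }Y,\qquad m=1,\dots,M .
\end{aligned}
\end{equation}
We call $(\hP,\hu^1,\dots,\hu^M)$ a \emph{consistent fit} if it satisfies these
constraints and each component has norm at most $2R$. The constraints are
preserved under weak limits, by compact Sobolev embedding, and the true instance
satisfies them. Hence minimizers exist, and on an admissible instance each of them
is a consistent fit. Refining $Y_0$ requires no further observations, so $\delta$
may be taken as small as we wish.

\begin{remark}
In \cite{keql} the penalty is the mean of the squared state norms. The proof of
Theorem 5.3(b) there applies a bound on this mean to a single state, so we read
its constant as depending on $M$. Proposition \ref{prop:original}(b) shows that
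the mean cannot give convergence uniformly over admissible instances. This is why
\eqref{eq:keql} uses the maximum.
\end{remark}

\section{Error analysis}\label{sec:upper}

We write $\lesssim$ for inequalities with constants that depend on
$\mY,B,d,k,\gamma,\eta,R$ and on the orders of the derivatives being estimated.
They never depend on $M$, $\rho$, $\varrho$ or $\delta$. The open ball of center
$y$ and radius $r$ is $\Ball(y,r)$, and $\lambda K$ is the concentric dilate of a
ball $K$.

\subsection{Preliminaries}
By Assumption \ref{ass}, functions bounded in $H^\gamma$ have uniformly Lipschitz
jets. Functions bounded in $H^\eta$ have uniformly bounded and H\"older continuous
gradients. We use two standard results.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Sampling inequality} \cite[Theorem 4.1]{alt}. Let
$\Omega\subset\R^d$ be a bounded Lipschitz domain, $1<p<\infty$ and $t>d/p$. There
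are $C,\rho_0>0$ such that if $w\in W^{t,p}(\Omega)$ vanishes on a finite set of
fill distance at most $\rho\le\rho_0$, then its seminorms satisfy
$|w|_{W^{j,p}}\le C\rho^{t-j}|w|_{W^{t,p}}$ for integers $0\le j<t$.
\item \emph{Products and compositions} \cite[Chapters 4 and 5]{rs}. For $t>d/2$
the space $H^t$ on a ball is an algebra. For smooth $F$, the norm
$\|F\circ V\|_{H^t}$ is bounded in terms of $\|V\|_{H^t}$ and the uniform norms of
finitely many derivatives of $F$.
\end{enumerate}
We extend functions from $\mY$ to $\R^d$ by Stein's operator \cite{stein}, which
is bounded on every $H^t$, $t\ge0$. If $\|w\|_{H^\gamma}\lesssim1$ and $w$
vanishes on a set of fill distance at most $\rho$, then
\begin{equation}\label{eq:w}
\|w\|_{H^t(\R^d)}\lesssim\rho^{\gamma-t}\quad(0\le t\le\gamma),\qquad
\|Jw\|_\infty\lesssim\rho^\sigma .
\end{equation}
The first bound follows from (F1) and interpolation. The second follows from the
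first by splitting the Fourier integral at frequency $1/\rho$.

For $0<h\le1$, a subscript $h$ denotes truncation of the Fourier transform to
frequencies at most $1/h$. If $\|G\|_{H^\eta}\lesssim1$, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{eq:trunc}
\|G-G_h\|_\infty\lesssim h^s,\qquad
\|\nabla^jG_h\|_\infty\lesssim h^{t-j}
\end{equation}
for each fixed $t\in[0,\min\{j,s\}]$, except when $t=j=s$.

The next lemma is a variant of the sampling inequality of \cite{wr} in which the
sample points may lie outside the domain.

\begin{lemma}\label{lem:sampling}
There is $L_0\ge1$, depending only on $D$ and $\eta$, with the following property.
Let $\|E\|_{H^\eta}\lesssim1$, $0<r\le1$ and $S=\{z\in\R^D:|E(z)|\le\epsilon\}$.
\begin{enumerate}[label=(\alph*)]
\item If $S$ comes within $r$ of every point of a ball $K$ of radius $L_0r$, then
$\|E\|_{L^\infty(\lambda K)}\lesssim r^s+\epsilon$ for each fixed $\lambda\ge2$.
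\item If $S$ comes within $r$ of every point of $B$, then
$\|E\|_{L^\infty(B)}\lesssim r^s+\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the Taylor polynomial of $E_r$ of degree $\lfloor s\rfloor$ at the
center of $K$. By \eqref{eq:trunc}, $|E-\Pi|\lesssim r^s$ on $\lambda K$. By
scaling and equivalence of norms on polynomials,
$\|\nabla\Pi\|_{L^\infty(2K)}\le C_1(L_0r)^{-1}\|\Pi\|_{L^\infty(K)}$ with
$C_1=C_1(D,\eta)\ge1$. Comparing each point of $K$ with a nearby point of $S$
gives
\[
\|\Pi\|_{L^\infty(K)}\le\epsilon+Cr^s+C_1L_0^{-1}\|\Pi\|_{L^\infty(K)} .
\]
Take $L_0=2C_1$. Then (a) follows from
$\|\Pi\|_{L^\infty(\lambda K)}\lesssim\|\Pi\|_{L^\infty(K)}$. For (b) we may
assume that $r$ is small. The Lipschitz domain $B$ is then covered by the sets
$\lambda K$ with $K\subset B$, for a fixed $\lambda$.
\end{proof}

\subsection{Error analysis for general equations}

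\begin{theorem}\label{thm:upper}
Under Assumption \ref{ass}, every consistent fit to a
$(\rho,\varrho)$-admissible instance satisfies
\[
\|\hP-P\|_{L^\infty(B)}\lesssim\varrho^s+\rho^\kappa+\delta .
\]
\end{theorem}

The gain over \eqref{eq:old} comes from cancellation. The error in the
derivatives of a state oscillates on the scale $\rho$, whereas a smooth equation
is determined by its averages on a larger scale $h$. For $\rho\le h\le1$ we use
the notation
\begin{equation}\label{eq:alpha}
\mu:=\rho/h,\qquad \alpha:=\rho^{\gamma-k}h^{-d/2}=h^\sigma\mu^{\gamma-k}.
\end{equation}
Thus $\alpha$ is the size of the $k$th derivatives of a wave of wavelength $\rho$
and unit $H^\gamma$ norm that occupies a region of diameter $h$. If $s>\sigma$,
then \eqref{eq:kappa} says that
\begin{equation}\label{eq:balance}
h=\rho^{\kappa/s}\quad\text{satisfies}\quad
\rho\le h\le1\quad\text{and}\quad
\max\{\alpha\mu^k,\alpha^2\}=h^s=\rho^\kappa .
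\end{equation}

\begin{lemma}\label{lem:average}
Let $s>\sigma$, $\rho\le h\le1$ and $\Ball(y_0,h)\subset\mY$. Suppose that
$\|G\|_{H^\eta}$, $\|u\|_{H^\gamma}$, $\|\hu\|_{H^\gamma}\lesssim1$ and that
$\hu=u$ on a set of fill distance at most $\rho$. Fix a probability density
$\chi\in C_c^\infty(\Ball(0,1))$. Then
\[
\Big|\int\chi(x)\big[G(\Phi(\hu,y_0+hx))-G(\Phi(u,y_0+hx))\big]\,dx\Big|
\lesssim h^s+\alpha\mu^k+\alpha^2 .
\]
\end{lemma}

\begin{proof}
Replacing $G$ by $G_h$ changes the integral by $O(h^s)$. Put
$\Lambda=1+h^{s-2\sigma}$. From \eqref{eq:trunc},
\begin{equation}\label{eq:G}
\|\nabla^jG_h\|_\infty\lesssim h^{1-j}\quad(j\ge1),\qquad
\|\nabla^jG_h\|_\infty\lesssim\Lambda h^{2-j}\quad(j\ge2).
\end{equation}
For the second bound take $t=2$ if $s>2$. Otherwise take $t\in[0,s)$ with
$t\ge s+2-2\sigma$, which is possible since $\sigma>1$.

Let $w=\hu-u$, and define $\R^D$-valued functions of $x\in\R^d$ by
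\[
Z=\Phi(u_h,y_0+hx),\qquad U=\big(0,J(u-u_h)(y_0+hx)\big),\qquad
W=\big(0,Jw(y_0+hx)\big).
\]
The jets of $u$ and $\hu$ are $Z+U$ and $Z+U+W$. We claim that
\begin{equation}\label{eq:ZUW}
\|\nabla^jZ\|_\infty\lesssim h\quad(j\ge1),\qquad
\|U\|_{H^{\gamma-k}}\lesssim h^\sigma,\qquad
\|W\|_{H^{-\nu}}\lesssim\alpha\mu^\nu\quad(0\le\nu\le k).
\end{equation}
The first bound holds because $\sigma>1$ gives
$\|\nabla^jJu_h\|_\infty\lesssim h^{1-j}$. For the others we use
\[
\|g(y_0+h\,\cdot)\|_{H^t}\lesssim h^{-d/2}\big(\|g\|_{L^2}+h^t\|g\|_{H^t}\big),
\qquad t\ge0 .
\]
Since $\|J(u-u_h)\|_{L^2}\lesssim h^{\gamma-k}$, this gives the second bound.
With \eqref{eq:w} it also gives
\[
\|W\|_{H^{-\nu}}\lesssim h^{-k}\|w(y_0+h\,\cdot)\|_{H^{k-\nu}}
\lesssim h^{-k-d/2}\rho^\gamma\mu^{\nu-k}=\alpha\mu^\nu .
\]

By Taylor's formula,
\[
G_h(Z+U+W)-G_h(Z+U)=\nabla G_h(Z)\cdot W+(HU)\cdot W+O(\Lambda|W|^2),
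\]
where $H=\int_0^1\nabla^2G_h(Z+tU)\,dt$. We integrate each term against $\chi$.

By the chain rule, \eqref{eq:G} and \eqref{eq:ZUW}, every derivative of
$\nabla G_h(Z)$ is $O(1)$. Taking $\nu=k$, the first term contributes
$O(\alpha\mu^k)$. Taking $\nu=0$, the last term contributes $O(\Lambda\alpha^2)$.

For the middle term write $\nabla^2G_h(Z+tU)=\Lambda F\circ V_t$, where
\[
F(z)=\Lambda^{-1}\nabla^2G_h(Z(0)+hz),\qquad V_t=(Z-Z(0)+tU)/h .
\]
The function $F$ and its derivatives are $O(1)$, and $V_t$ is bounded in
$H^{\gamma-k}(\Ball(0,1))$. By (F2),
$\|\chi HU\|_{H^{\gamma-k}}\lesssim\Lambda h^\sigma$. With
$\nu=\min\{k,\gamma-k\}$, the middle term therefore contributes at most a
constant times
\[
\Lambda h^\sigma\alpha\mu^\nu\le\Lambda h^\sigma\alpha\mu^k+\Lambda\alpha^2 .
\]
Finally, $\Lambda h^\sigma\le2$ because $s>\sigma$, and
$\Lambda\alpha^2\le\alpha^2+h^s$ because $\alpha\le h^\sigma$.
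\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $E=\hP-P$. Since $E$ is bounded, we may assume that $\rho$ and $\varrho$ are
small. The residual $\res^m=\hP\circ\Phi(\hu^m,\cdot)-f^m$ is uniformly Lipschitz
and vanishes on $Y_0$. Hence, on $\cY$,
\begin{equation}\label{eq:identity}
E\circ\Phi(u^m,\cdot)=\hP\circ\Phi(u^m,\cdot)-\hP\circ\Phi(\hu^m,\cdot)+\res^m,
\qquad|\res^m|\lesssim\delta .
\end{equation}
By \eqref{eq:w} the right-hand side is $O(\rho^\sigma+\delta)$. Lemma
\ref{lem:sampling}(b) with $r=\varrho$ settles the case $s\le\sigma$.

If $s>\sigma$, choose $h$ as in \eqref{eq:balance}. By \eqref{eq:identity}, Lemma
\ref{lem:average} and the mean value theorem for integrals, every ball of radius
$h$ in $\mY$ contains a point $y$ with $|E(\Phi(u^m,y))|\lesssim h^s+\delta$.
Every point of $\cY$ is within $O(h)$ of such a ball, and the jets are Lipschitz.
So Lemma \ref{lem:sampling}(b) applies with $r=\varrho+Ch$ and
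$\epsilon=C(h^s+\delta)$.
\end{proof}

\begin{remark}\label{rem:weak}
For $s>\sigma$ the proof uses only averages of $\res^m$, so a weak-form 2-step
method has the same rate. Let $\hu^m$ be the minimum norm interpolants. Choose
$\hP$, of norm at most $R$, to minimize the largest absolute $\chi$-average of the
residuals over balls of radius $h=\rho^{\kappa/s}$ in $\mY$. By Lemma
\ref{lem:average} with $G=P$ the minimum is $O(h^s)$, and the proof above gives
the error $O(\varrho^s+\rho^\kappa)$.
\end{remark}

\subsection{Error analysis for elliptic equations}
Write $P_\beta$ for the derivative of $P$ in the argument that holds
$\partial^\beta u$. We call $P$ \emph{elliptic} if
\begin{equation}\label{eq:elliptic}
\Big|\sum_{|\beta|=k}P_\beta(z)\zeta^\beta\Big|\ge R^{-1}|\zeta|^k
\qquad\text{for all }z\in B,\ \zeta\in\R^d .
\end{equation}

\begin{theorem}\label{thm:elliptic}
Suppose that Assumption \ref{ass} holds, and let $B'$ be an open set whose closure
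lies in $B$. Every consistent fit to a $(\rho,\varrho)$-admissible instance with
elliptic $P$ satisfies
\[
\|\hP-P\|_{L^\infty(B')}\lesssim\varrho^s+\rho^{\max\{s,\sigma\}}+\delta ,
\]
with a constant that also depends on $B'$.
\end{theorem}

The estimator is not told that $P$ is elliptic. The proof uses the joint
constraint in \eqref{eq:keql} in both directions. Elliptic regularity bounds the
error in the states by the error in the equation. Averaging bounds the error in
the equation by a small multiple of the error in the states.

\begin{proof}
By Theorem \ref{thm:upper} we may assume $s>\sigma$. Let $L$ be a large constant,
to be chosen. Until it is chosen, implied constants do not depend on it. We may
assume that $\rho,\varrho,\delta$ are as small as we like in terms of $L$. Let
$B_t$ be the set of points at distance more than $t$ from $\R^D\setminus B$, and
fix $t_0>0$ with $B'\subset B_{3t_0}$. Put $E=\hP-P$. Theorem \ref{thm:upper} and
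the H\"older continuity of $\nabla E$ show that $\sup_{B_{t_0}}|\nabla E|\to0$ as
$\rho,\varrho,\delta\to0$, uniformly over instances and fits.

\emph{Step 1: local estimates.}
Write $[g]_K=(|K|^{-1}\int_K|g|^p)^{1/p}$ with $p=2d$. Fix $m$ and $y$ with
$\Phi(u^m,y)\in B_{t_0}$, and put $u=u^m$ and $w=\hu^m-u^m$. The ball
$K=\Ball(y,L\rho)$ satisfies $2K\subset\mY$. Define
\[
A^m(y)=[\nabla^kw]_K,\qquad A_*=[\nabla^kw]_{2K}.
\]
The zeros of $w$ have fill distance at most $2\rho$ in $2K$. For large $L$,
rescaling (F1) from the unit ball gives
\begin{equation}\label{eq:poincare}
[\nabla^jw]_{2K}\lesssim\rho^{k-j}A_*,\qquad0\le j<k .
\end{equation}
By \eqref{eq:identity},
$\sum_{|\beta|\le k}a_\beta\partial^\beta w+E\circ\Phi(u,\cdot)=\res^m$, where the
coefficients $a_\beta=\int_0^1\hP_\beta\circ\Phi(u+tw,\cdot)\,dt$ are bounded. On
$2K$ they differ from the constants $P_\beta(\Phi(u,y))$ by at most $1/L$. This
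follows from \eqref{eq:w}, the H\"older continuity of $\nabla\hP$, and the
smallness of $\nabla E$ on $B_{t_0}$. Let
$\mathcal L=\sum_{|\beta|=k}P_\beta(\Phi(u,y))\partial^\beta$. Using
\eqref{eq:poincare} for the lower order terms, we obtain
\begin{equation}\label{eq:frozen}
\big[\mathcal Lw+E\circ\Phi(u,\cdot)\big]_{2K}\lesssim\delta+A_*/L .
\end{equation}
Take $0\le\omega\in C_c^\infty(2K)$ with $\omega=1$ on $K$ and
$|\nabla^j\omega|\lesssim(L\rho)^{-j}$. By \eqref{eq:elliptic} and the Mikhlin
multiplier theorem \cite[Chapter IV]{stein},
$\|\nabla^k(\omega w)\|_{L^p}\lesssim\|\mathcal L(\omega w)\|_{L^p}$. The terms in
which a derivative falls on $\omega$ are controlled by \eqref{eq:poincare}, so
\begin{equation}\label{eq:first}
A^m(y)\lesssim\sup_{2K}|E\circ\Phi(u,\cdot)|+\delta+A_*/L .
\end{equation}
On the other hand, integration by parts and \eqref{eq:poincare} give
$|K|^{-1}|\int\omega\,\mathcal Lw|\lesssim L^{-k}A_*$. With \eqref{eq:frozen} and
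the mean value theorem for integrals, this yields a point $y^*\in2K$ such that
\begin{equation}\label{eq:second}
|E(\Phi(u,y^*))|\lesssim\delta+A_*/L .
\end{equation}

\emph{Step 2: iteration.}
For $t\ge t_0$ define the nonincreasing functions
\[
\mathsf E(t)=\sup_{B_t}|E|,\qquad
\mathsf A(t)=\sup\{A^m(y):1\le m\le M,\ \Phi(u^m,y)\in B_t\},
\]
with $\sup\emptyset=0$. Put $\ell=C_2(\varrho+L\rho)$, where $C_2$ is large in
terms of $L_0$ and the Lipschitz constant of the jets. Suppose that
$\Phi(u^m,y)\in B_{t+\ell/2}$. Then the jets of $u^m$ over $2K$ lie in $B_t$.
Covering $2K$ by boundedly many balls of radius $L\rho$ centered in $2K$ gives
$A_*\lesssim\mathsf A(t)$. So \eqref{eq:first} implies
\begin{equation}\label{eq:itA}
\mathsf A(t+\ell)\lesssim\mathsf E(t)+\delta+\mathsf A(t)/L .
\end{equation}
By (A3) and \eqref{eq:second}, every point of $B_{t+3\ell/4}$ is within
$r=\varrho+CL\rho$ of a point where $|E|\lesssim\delta+\mathsf A(t)/L$. Since
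$L_0r\le\ell/4$, Lemma \ref{lem:sampling}(a) gives
\begin{equation}\label{eq:itE}
\mathsf E(t+\ell)\lesssim\ell^s+\delta+\mathsf A(t)/L .
\end{equation}
Combining \eqref{eq:itA} and \eqref{eq:itE}, and now fixing $L$ large, we find
\[
\mathsf A(t+2\ell)\le C(\ell^s+\delta)+\tfrac12\mathsf A(t),\qquad t\ge t_0 .
\]
Since $\mathsf A(t_0)\lesssim1$, iteration gives
$\mathsf A(2t_0)\lesssim\ell^s+\delta+2^{-t_0/(2\ell)}\lesssim\ell^s+\delta$. By
\eqref{eq:itE}, $\mathsf E(3t_0)\lesssim\varrho^s+\rho^s+\delta$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

From now on
\begin{equation}\label{eq:cube}
\mY=(0,1)^d,\qquad B=\mY\times(-1,1)^Q,\qquad R\ge R_0,
\end{equation}
where $R_0$ is large enough in terms of $d,k,\gamma,\eta$. Implied constants
depend only on these four numbers. We write $y_c=(\frac12,\dots,\frac12)$.

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{ass} and \eqref{eq:cube} hold, and let
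$\rho,\varrho\in(0,1]$.
\begin{enumerate}[label=(\alph*)]
\item We have $\EE(\rho,\varrho)\gtrsim\varrho^s+\rho^\kappa$.
\item Let $k$ be even and let $B'\subset B$ be an open set containing $(y_c,0)$.
For every estimator there is a $(\rho,\varrho)$-admissible instance with elliptic
$P$ on which
$\|\hP-P\|_{L^\infty(B')}\gtrsim\varrho^s+\rho^{\max\{s,\sigma\}}$.
\end{enumerate}
\end{theorem}

There are no elliptic equations of odd order, since $d\ge2$. We prove the theorem
by constructing pairs of instances with the same data. Any estimator then errs on
one of them by at least half the difference between the two equations.

The terms in $\rho$ have to persist as $\varrho\to0$, when the states pass
through every part of $B$. We achieve this by choosing the states first. We then
define the second equation to be whatever makes the sources agree, and check that
it is smooth.

\subsection{From families of states to equations}
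For $\theta\in\R^Q$ let $p_\theta(y)=\sum_{|\beta|\le k}\theta_\beta y^\beta/\beta!$.
Then $Jp_\theta(y)=T_y\theta$, where the matrix $T_y$ is polynomial in $y$ and has
inverse $T_{-y}$. Hence
\[
\Psi(y,\theta):=\Phi(p_\theta,y)
\]
is a diffeomorphism of $\R^D$, and $\Psi(y,0)=(y,0)$. Let $P_1$ be a polynomial on
$\R^D$ of degree at most two with coefficients $O(1)$. Given a smooth function
$w(y,\theta)=w_\theta(y)$ on $\R^D$, put
\begin{equation}\label{eq:e}
e(y,\theta):=P_1(\Phi(p_\theta+w_\theta,y))-P_1(\Phi(p_\theta,y)).
\end{equation}

\begin{lemma}\label{lem:pair}
Let $\rho\le h\le1$, and let $K\subset\R^D$ be a closed ball of radius comparable
to $h$ with center in $\cY\times\{0\}$. Suppose that
\begin{enumerate}[label=(\roman*)]
\item $w=0$ on $(\cY\times\R^Q)\setminus K$, and
$|\nabla_y^jw|\lesssim\alpha\rho^{k-j}$ on $K$ for $0\le j\le\lceil\gamma\rceil$;
\item each $w_\theta$ vanishes on a finite set $Y_\theta\subset\cY$ of fill
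distance $O(\rho)$;
\item $|\nabla^j_{y,\theta}\,e|\lesssim h^{s-j}$ on $2K$ for
$0\le j\le\lceil\eta\rceil$.
\end{enumerate}
Then for every $\varrho\in(0,1]$ there are two $(C\rho,\varrho)$-admissible
instances with the same data. Their equations agree near $\overline B$ with $P_1$
and $P_1+E$, where $\|\nabla E\|_\infty\lesssim h^{s-1}$ and $E(y,0)=e(y,0)$ for
$y\in\cY$.
\end{lemma}

\begin{proof}
By (i), $\|w_\theta\|_{H^j(\mY)}\lesssim\alpha\rho^{k-j}h^{d/2}=\rho^{\gamma-j}$
for $j=0$ and $j=\lceil\gamma\rceil$. Interpolation gives
$\|w_\theta\|_{H^\gamma(\mY)}\lesssim1$.

Take $\omega\in C_c^\infty(2K)$ with $\omega=1$ on $K$ and
$|\nabla^j\omega|\lesssim h^{-j}$, and set $E=(\omega e)\circ\Psi^{-1}$. By (iii),
$\|\nabla E\|_\infty\lesssim h^{s-1}$ and
$\|E\|_{H^j}\lesssim h^{s-j+D/2}=h^{\eta-j}$ for $j=0$ and $j=\lceil\eta\rceil$.
Hence $\|E\|_{H^\eta}\lesssim1$. By (i), $\omega e=e$ on $\cY\times\R^Q$, so
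\begin{equation}\label{eq:same}
(P_1+E)(\Phi(p_\theta,y))=P_1(\Phi(p_\theta+w_\theta,y)),
\qquad y\in\cY,\ \theta\in\R^Q .
\end{equation}

Next we check that both families fill $B$. Let $(y,v)\in\overline B$. Since
$|Jw_\theta(y)|\lesssim1$, the continuous map
$\theta\mapsto T_{-y}(v-Jw_\theta(y))$ takes values in a fixed closed ball
$\Theta\subset\R^Q$ centered at the origin. By Brouwer's theorem it has a fixed
point, and there $J(p_\theta+w_\theta)(y)=v$. We may assume that $\Theta$ also
contains $T_{-y}v$, at which $Jp_\theta(y)=v$. By uniform continuity, a fine enough
finite set $\Theta_0\subset\Theta$ achieves both identities within $\varrho$ for
every $(y,v)\in\overline B$.

The first instance has equation $P_1+E$ and states $p_\theta$. The second has
equation $P_1$ and states $p_\theta+w_\theta$. In both, $\theta$ ranges over
$\Theta_0$ and the observation sets are $Y_\theta$. To obtain (A1), multiply $P_1$
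by a fixed cutoff that equals one on a ball containing $\overline B$ and all the
jets involved. The data agree by (ii) and \eqref{eq:same}.
\end{proof}

Our two wave constructions share the following notation. For $a\in\R$ put
\[
x_a(y)=(1-a)y_1+y_2+\dots+y_d,\qquad X_a=\partial_1-(1-a)\partial_2 ,
\]
so that
\begin{equation}\label{eq:coords}
X_ax_a=0,\qquad X_ay_1=1,\qquad\partial_2x_a=1,\qquad\partial_2y_1=0 .
\end{equation}
If $|a|\le\frac12$, then $x_a(y)\ge|y|/2$ on $\cY$. Fix a smooth function
$b(\xi,\vartheta)$ on $\R\times\R^Q$ that equals one for $|\xi|\le2d$,
$|\vartheta|\le\frac14$ and is supported in $|\xi|\le3d$, $|\vartheta|\le\frac12$.
For $|a|\le\frac12$ and $y\in\cY$, the factor $b(x_a(y)/h,\theta/h)$ vanishes
unless $(y,\theta)$ lies in the closed ball $K$ of radius $7dh$ about the origin.
Geometrically, the waves travel along $X_a$ and cut across a corner of the cube.

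\subsection{Aliasing}

\begin{lemma}\label{lem:alias}
Let $\rho\le h\le1$ and $\alpha\mu^k\le h^s$. There are a linear $P_1$ and a
function $w$ that satisfy the hypotheses of Lemma \ref{lem:pair}, with
$Y_\theta=\rho\Z^d\cap\cY$ and $e(hy_c,0)=2^{-k}\alpha\mu^k$.
\end{lemma}

\begin{proof}
Take $a=\mu/2$ and let $P_1$ represent the operator $X_a^k$. Let $g$ be the
$1$-periodic function of mean zero with $g^{(k)}(\varphi)=\sin2\pi\varphi$. Define
\begin{equation}\label{eq:alias}
w_\theta(y)=\alpha\rho^k\,b\Big(\frac{x_a}h,\frac\theta h\Big)
\Big[g\Big(\frac{y_1}{2h}\Big)-g\Big(-\frac{x_a}\rho\Big)\Big].
\end{equation}
Condition (i) is immediate. The two arguments of $g$ differ by
$(y_1+\dots+y_d)/\rho$, which is an integer on $\rho\Z^d$. This gives (ii). Since
$X_a$ annihilates functions of $x_a$,
\[
e=X_a^kw_\theta=2^{-k}\alpha\mu^k\,b\Big(\frac{x_a}h,\frac\theta h\Big)
\sin\frac{\pi y_1}h .
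\]
This gives (iii) and the stated value.
\end{proof}

\subsection{Reynolds stresses}
The second construction uses the operator
\begin{equation}\label{eq:burgers}
P_1\circ\Phi(u,\cdot)=X_0\partial_2^{k-1}u+\tfrac12(\partial_2^ku)^2 .
\end{equation}
Applying $\partial_2$ turns it into the inviscid Burgers operator acting on
$\partial_2^ku$. The square of a fast wave has an oscillating part and a mean
part. We let the wave steepen so as to cancel the oscillating part, which leaves
a slowly varying term of size $\alpha^2$.

\begin{lemma}\label{lem:stress}
Let $k\ge2$, $\rho\le h\le1$ and $\alpha^2\le h^s$. With $P_1$ as in
\eqref{eq:burgers}, there is a function $w$ that satisfies the hypotheses of
Lemma \ref{lem:pair} and
\[
e(hy_c,0)=\alpha^2\big(\tfrac14(2\pi)^{2k}+O(\mu)\big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the wave profile.}
Let $\mathcal F$ be the algebra of smooth functions of
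$(\tau,\xi,\vartheta,\varphi)\in\R\times\R\times\R^Q\times\R$ that are
$1$-periodic in $\varphi$ and vanish when $(\xi,\vartheta)$ is outside the support
of $b$. Write $\langle\cdot\rangle$ for the mean in $\varphi$. Put
$n=\lceil\eta\rceil$, $\DD=\partial_\varphi+\mu\partial_\xi$ and
\[
\mathcal N(V)=\mu^{-1}\partial_\tau\DD^{k-1}V+\tfrac12(\DD^kV)^2 .
\]
We seek $V=\sum_{j=0}^n\mu^jV_j$, where the $V_j\in\mathcal F$ do not depend on
$\mu$ and vanish at $\varphi=0$. Start with
$V_0=b(\xi,\vartheta)\sin2\pi\varphi$. Since $\partial_\tau V_0=0$, the expression
$\mathcal N(V)$ is a polynomial in $\mu$. For $0\le j<n$ its coefficient of $\mu^j$
is
\[
\partial_\tau\partial_\varphi^{k-1}V_{j+1}+F_j,
\]
where $F_j\in\mathcal F$ depends only on $V_0,\dots,V_j$, and
$F_0=\frac12(\partial_\varphi^kV_0)^2$. We solve
\[
\partial_\tau\partial_\varphi^{k-1}V_{j+1}=\langle F_j\rangle-F_j
\]
by integrating from $\tau=0$ and taking $k-1$ antiderivatives of mean zero in
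$\varphi$. We then subtract the value at $\varphi=0$, which does not affect the
equation because $k\ge2$. This defines $V_{j+1}\in\mathcal F$. After $n$ steps,
\begin{equation}\label{eq:profile}
\mathcal N(V)=\sum_{j=0}^{n-1}\mu^j\langle F_j\rangle+\mu^n\mathcal R,\qquad
\langle F_0\rangle=\tfrac14(2\pi)^{2k}b^2,
\end{equation}
where $\mathcal R$ is a polynomial in $\mu$ with fixed coefficients in
$\mathcal F$.

\emph{Step 2: the states.}
The derivative $a=a(\theta):=\partial_2^kp_\theta$ is constant in $y$, and is one
of the coordinates of $\theta$. Define
$w_\theta(y)=\alpha\rho^kV(\tau,\xi,\vartheta,\varphi)$ with
\[
\tau=\frac{\alpha}{\mu^2}\,\frac{y_1}h,\qquad \xi=\frac{x_a(y)}h,\qquad
\vartheta=\frac\theta h,\qquad\varphi=\frac{x_a(y)}\rho=\frac\xi\mu .
\]
Since $\gamma-k=\sigma+d/2>2$, we have $\alpha\le\mu^2$ by \eqref{eq:alpha}. Thus
$\tau,\xi,\vartheta$ are polynomials in $(y/h,\theta/h)$ with bounded
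coefficients. If $w_\theta\not\equiv0$, then $|a|\le h/2\le\frac12$. Condition (i)
follows.

The function $w_\theta$ vanishes on the hyperplanes $x_a\in\rho\Z$. Let
$|a|\le\frac12$ and $y\in\cY$. Along the segment from $y$ to the origin, $x_a$
decreases to zero at rate at least $\frac12$. So the segment meets one of these
hyperplanes within distance $2\rho$ of $y$. By compactness, (ii) holds with fill
distance $3\rho$.

By \eqref{eq:coords}, $\partial_2$ acts on $V$ as $\rho^{-1}\DD$, and
$X_a=X_0+a\partial_2$ acts as $\alpha(\mu\rho)^{-1}\partial_\tau$. Therefore
\[
e=X_a\partial_2^{k-1}w_\theta+\tfrac12(\partial_2^kw_\theta)^2
=\alpha^2\mathcal N(V).
\]
In \eqref{eq:profile} only $\mathcal R$ depends on the fast variable $\varphi$.
Each derivative in $(y/h,\theta/h)$ costs it at most a factor $O(\mu^{-1})$, and
its prefactor $\mu^n$ absorbs $n$ such factors. Hence
$|\nabla^je|\lesssim\alpha^2h^{-j}$ on $2K$ for $j\le n$, which gives (iii). The
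value at $(hy_c,0)$ follows from \eqref{eq:profile}, since $b=1$ there.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof}
The admissible class grows with $\rho$ and $\varrho$, so we may assume that both
are small. The constant in front of $\rho$ in Lemma \ref{lem:pair} is removed by
replacing $\rho$ with $\rho/C$. It suffices to obtain each term of the lower
bounds separately. In Steps 1 and 2, $P_1$ represents $\Delta^{k/2}$ if $k$ is even
and $\partial_1^k$ if $k$ is odd, with a cutoff as in Lemma \ref{lem:pair}.

\emph{Step 1: a hole among the jets.}
Let $h=c\varrho$ with a small constant $c$. Take $\phi\in C_c^\infty(\R^D)$,
supported in the unit ball, with $0\le\phi\le1$ and $\phi(0)=1$. Define $E$ by
$E\circ\Psi(y,\theta)=h^s\phi((y-y_c)/h,\theta/h)$. As in Lemma \ref{lem:pair},
$\|E\|_{H^\eta}\lesssim1$ and $\|\nabla E\|_\infty\lesssim h^{s-1}$. Use the states
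$p_\theta$, with $\theta$ in a fine finite subset of
$\{\theta\in\Theta:|\theta|\ge h\}$, and any observation sets that satisfy (A2).
Condition (A3) holds if $c$ is small. The equations $P_1$ and $P_1+E$ give the same
data and differ by $h^s$ at $(y_c,0)$.

\emph{Step 2: a bump between observation points.}
Take $\psi\in C_c^\infty(\Ball(0,1))$ on $\R^d$ with $\psi(y)=y_1^k/k!$ near the
origin. Let $h=\rho$, so that $\alpha=\rho^\sigma$, and put
\[
w_\theta(y)=\rho^{k+\max\{s,\sigma\}}\,\psi\Big(\frac{y-y_c}\rho\Big)\,
b\Big(0,\frac\theta\rho\Big).
\]
This vanishes on the grid $y_c+\rho\Z^d$. The hypotheses of Lemma \ref{lem:pair}
hold, and $e(y_c,0)=\rho^{\max\{s,\sigma\}}$.

In both steps $\nabla E$ is small. So for even $k$ both equations are elliptic,
and (b) follows. These steps also prove (a) when $s\le\sigma$.

\emph{Step 3: waves.}
Let $s>\sigma$ and take $h$ as in \eqref{eq:balance}. Then
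$\mu=\rho^{1-\kappa/s}$ is small. If $\alpha\le\mu^k$, then
$\alpha\mu^k=h^s=\rho^\kappa$ and we use Lemma \ref{lem:alias}. Otherwise
$\alpha^2=h^s=\rho^\kappa$. In that case $\mu^k<\alpha\le\mu^2$ forces $k\ge3$, and
we use Lemma \ref{lem:stress}. Either way, Lemma \ref{lem:pair} gives two instances
with the same data whose equations differ by at least a constant times
$\rho^\kappa$ at $(hy_c,0)\in B$. This proves (a). \qed

\begin{remark}\label{rem:grid}
If $\gamma\ge2k$, then $\alpha\le\mu^k$ by \eqref{eq:alpha}, so Lemma
\ref{lem:stress} is not needed. In that case, and also when $s\le\sigma$, each
instance in the proof can be observed on a single Cartesian grid. In Lemma
\ref{lem:stress} the observation sets vary with the state, as \cite{keql} allows,
because the speed of the wave depends on the state.
\end{remark}

\section{Discussion}\label{sec:discussion}

In the setting of Theorem \ref{thm:lower}, the exponent of numerical
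differentiation in \eqref{eq:old} is optimal exactly when $s\le\sigma$. A smoother
equation can be learned more accurately than the derivatives on which it acts. For
general equations, additional smoothness never raises the exponent beyond
$\min\{\gamma,2(\gamma-k)\}$. For elliptic equations there is no such limit in the
interior. The single estimator \eqref{eq:keql} attains all of these rates without
a choice of averaging scale.

Three questions remain open. (a) For $0<\sigma\le1$ the jets need not be
Lipschitz, and we do not know the optimal exponent. (b) For homogeneous boundary
conditions and an interior set $B$, Theorem \ref{thm:upper} and Proposition
\ref{prop:boundary}(b) leave a gap of order $1/s$ in the exponent. (c) When
$s>\sigma$ and $\kappa_2<\kappa_1$, we do not know whether a common Cartesian grid
allows a better rate than the worst observation sets of the same fill distance.

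\appendix

\section{Boundary conditions}

\begin{proposition}\label{prop:boundary}
Suppose that Assumption \ref{ass} and \eqref{eq:cube} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $s\le\sigma$, or that $k\ge3$ and $\gamma\ge2k$. Then Theorem
\ref{thm:lower}(a) remains true if the data include $u^m|_{\partial\mY}$ for all
$m$.
\item Replace $B$ by $(\frac14,\frac34)^d\times(-1,1)^Q$ and require all states to
have compact support in $\mY$. The optimal worst-case error is then at least a
constant times $\varrho^s+\rho^{\min\{\gamma,2(\gamma-k)\}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) In Steps 1 and 2 of Section \ref{sec:proof} the two families of states agree
on $\partial\mY$. By Remark \ref{rem:grid} it remains to modify Lemma
\ref{lem:alias} for $k\ge3$ and small $h$. Multiply \eqref{eq:alias} by
$q=y_1\cdots y_d/h^d$. Then $w_\theta=0$ on $\partial\mY$, and (i) and (ii)
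persist. Since $X_a^3q=0$, the fast term is still annihilated by $X_a^k$. So
\[
e=\alpha\rho^k\,b(x_a/h,\theta/h)\,X_a^k\big[q\,g(y_1/2h)\big],
\]
which satisfies (iii). At $y=h(0,1,\dots,1)$ we have $q=0$ and $X_aq=1/h$. Also
$g^{(k-2)}(0)=0$ and $g^{(k-1)}(0)=-1/(2\pi)$. Leibniz's rule gives
$|e(y,0)|=k2^{-k}\pi^{-1}\alpha\mu^k$. This suffices, because
$(y,0)\in\overline B$ and the equations are continuous.

(b) Apply Lemmas \ref{lem:alias} and \ref{lem:stress} with $h=1$. They give pairs
whose equations differ at $(y_c,0)$ by amounts of order $\rho^\gamma$ and
$\rho^{2(\gamma-k)}$. For $k=1$ only the first is needed. Step 1 of Section
\ref{sec:proof} gives a pair with difference of order $\varrho^s$. Take
$\omega_0,\omega_1\in C_c^\infty(\mY)$ with $\omega_0=1$ on $[\frac14,\frac34]^d$
and $\omega_1=1$ near the support of $\omega_0$. Multiply the equations by
$\omega_0(y)$ and the states by $\omega_1$. The data of each pair still agree.
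Condition (A3) persists, because we approximated each $(y,v)$ by a jet at the same
point $y$.
\end{proof}

\section{The original forms of KEqL}

The interpolating 2-step method of \cite{keql} takes $\hu^m$ to be the minimum
norm interpolant of $u^m|_{Y^m}$. It then takes $\hP$ of minimum norm subject to
$\hP\circ\Phi(\hu^m,\cdot)=f^m$ on $Y$.

\begin{proposition}\label{prop:original}
Suppose that Assumption \ref{ass} and \eqref{eq:cube} hold. Let
$\rho,\varrho\in(0,1]$ and let the finite set $Y_0$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item On some admissible instance the interpolating 2-step method is either
infeasible or has $\|\hP-P\|_{L^\infty(B)}\gtrsim\rho^\sigma$.
\item Replace the maximum in \eqref{eq:keql} by the mean. On some admissible
instance every minimizer has $\|\hP-P\|_{L^\infty(B)}\gtrsim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use $P_1$, $\phi$ and $\psi$ from Section \ref{sec:proof}, and rescale $\rho$
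by a constant as there. In both parts we begin with finitely many states
$p_\theta$ and observation sets that satisfy (A2) and (A3).

(a) Let $P=P_1$. Add the state $\rho^{k+\sigma}\psi((y-y_c)/\rho)$, observed on
the grid $y_c+\rho\Z^d$. Its interpolant is zero. The constraint at $y_c\in Y$
forces $\hP(y_c,0)=\rho^\sigma$, whereas $P(y_c,0)=0$.

(b) Fix $z_0=(y_c,v_0)\in B$ with $v_0\ne0$. For a small constant $\epsilon$, let
$r=\epsilon^{1/s}$ and $P(z)=\epsilon\phi((z-z_0)/r)$. Then
$\|P\|_{H^\eta}\lesssim1$, $|f^m|\le\epsilon$ and $P(\cdot,0)=0$. The equation
$G=\epsilon P_1$ is feasible. Indeed, since $Y$ is finite, we can choose smooth
$v^m$ that satisfy $v^m=u^m$ and $\partial_1^kv^m=f^m/\epsilon$ on $Y$, with all
other derivatives of order at most $k$ vanishing there.

Now add many copies of the zero state, each observed on $Y^1$ and fitted by
$v=0$. This leaves $Y$ unchanged. The mean penalty of our candidate tends to zero
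as the number of copies grows, so eventually every minimizer has
$\|\hP\|_{H^\eta}\lesssim\epsilon$. Consider a forward difference of order
$\lfloor s\rfloor+1$ and step $r$ at $z_0$. It has absolute value $\epsilon$ for
$P$. For $\hP$ it is $O(\epsilon r^s)=O(\epsilon^2)$, by \eqref{eq:trunc}. For
$\epsilon$ small and fixed, its nodes lie in $B$, and
$\|\hP-P\|_{L^\infty(B)}\gtrsim\epsilon$ follows.
\end{proof}

\end{document}
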